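\documentclass[journal]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\DReg}{\mathrm{D\text{-}Reg}}
\newcommand{\PL}{\mathrm{PL}}

\begin{document}

\title{Regret of Distributed Dynamic Associative Memory via a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed dynamic associative memory (DDAM), each agent of a network learns to recall data observed by other agents, whose gradients reach it with different delays. Wang, Zecchin, and Simeone bounded the dynamic regret of their protocol, DDAM-TOGD, by splitting it into four terms and estimating each one separately. We give a proof that needs no such splitting. We subtract from the usual squared-distance potential a linear term that records the gradients still in transit. The regret bound then follows from a single-step inequality and one telescoping sum, as it does without delays. The argument is self-contained and recovers the original theorem with all of its constants, for every learning rate, choice of routing trees, and comparator sequence. It also yields a sharper bound, in which the delays enter only through a weighted average. A scalar example attains the static form of this bound up to an additive error that vanishes with the horizon.
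\end{abstract}

\section{Introduction}

\subsection{Context and Motivation}

An associative memory (AM) returns a stored value when it is queried with the matching key. For linear AMs, storing a stream of key--value pairs is an instance of \emph{online convex optimization} (OCO) \cite{zinkevich,orabona}. Wang, Zecchin, and Simeone \cite{wzs} studied a networked version of this task, \emph{distributed dynamic associative memory} (DDAM), in which an agent must also recall the streams of selected peers. Their protocol, DDAM-TOGD, runs \emph{online gradient descent} (OGD) on gradients collected over a routing tree. Each update therefore mixes gradients of different ages.

The main result of that work, \cite[Theorem~3]{wzs}, is an explicit bound on the dynamic regret of DDAM-TOGD. Its proof uses four lemmas and four propositions, supported by four appendices. Without delays, a few lines suffice. This paper shows that the same few lines handle delays once the potential function accounts for the gradients that have not yet arrived.

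\subsection{State of the Art}

\noindent\textbf{Distributed AM:}
Gradient descent over routing trees was proposed for distributed AM in \cite{wzs0}, and its dynamic regret was analyzed in \cite{wzs}. We know of no other written proof of \cite[Theorem~3]{wzs}.

\noindent\textbf{OCO with delays:}
The path-length bound for OGD without delays is due to Zinkevich \cite{zinkevich}. Static regret bounds under delays appear in \cite{langford,quanrud} and, through a general reduction, in \cite{ryabchenko}. For dynamic regret, Wan et al.\ \cite{wan} process the gradients one at a time, and separate an undelayed regret from the drifts of the iterate and of the comparator. The recent work \cite{jadav} follows the same plan. The closest work to ours is that of Qiu et al.\ \cite{qiu}, who reduce delays to movement costs proportional to the number of missing gradients. Their observation that the missing gradients set the price of movement also underlies our proof. Another reduction, due to Flaspohler et al.\ \cite{flaspohler}, treats delay as optimism with inaccurate hints. It is extended to dynamic regret under a common delay in \cite{abdullah}.

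\noindent\textbf{Corrected potentials:}
Our potential has two antecedents. Perturbed-iterate and error-feedback analyses of stochastic gradient descent \cite{mania,stich} follow a virtual iterate to which the pending gradients have already been applied. A squared distance with a linear correction is used by Malitsky and Tam \cite{malitsky} for the forward-reflected-backward method, which is an optimistic scheme. We do not claim these devices as new. Our contribution is to use them so that neither a decomposition nor a reduction is needed for projected updates with unequal delays and moving comparators.

\subsection{Main Contributions}

\begin{itemize}
\item \textbf{A single-potential proof:} We prove \cite[Theorem~3]{wzs} in full. The only result quoted in the proof is that projecting onto a closed convex set does not increase the distance to a point of the set. No regret bound, with or without delays, is assumed.

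\item \textbf{A sharper guarantee:} The same proof removes the tail term, the dependence on the delay spread, and the use of comparators beyond the horizon. It also lowers the constant $7/4$ to $1/2$, and it charges each delay in proportion to the weight of its source.

\item \textbf{A matching example:} We show that the coefficients of the three leading terms of the static bound cannot be lowered individually.
\end{itemize}

\subsection{Organization and Notation}

Sec.~\ref{sec:problem} recalls the model and the protocol, and Sec.~\ref{sec:conventional} describes the existing proof strategies. The guarantees are stated in Sec.~\ref{sec:results}, and Sec.~\ref{sec:proof} contains their entire proof. Sec.~\ref{sec:example} gives the example, and Sec.~\ref{sec:conclusion} concludes. Norms and inner products are Euclidean (Frobenius for matrices), and empty sums are zero. Table~\ref{tab:notation} lists the main symbols.

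\begin{table}[t]
\centering
\caption{Main Symbols (for Agent $n$)}
\label{tab:notation}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\hline
\textbf{Symbol} & \textbf{Description}\\
\hline\hline
$\bX_{n,t}$, $\bU_{n,t}$ & Memory and comparator at time $t$\\
$w_{n,m}$, $\tau_{n,m}$ & Weight and round-trip delay of agent $m$\\
$\eta_n$ & Learning rate\\
$\bF_{n,t}$, $\bR_{n,t}$, $\bP_{n,t}$ & Fresh, received, and pending gradients\\
$B$ & Bound on the diameter of the domain\\
$\bar G_n$, $D_n$ & Bounds on $\|\bR_{n,t}\|$ and $\|\bP_{n,t}\|$\\
$\PL_n^T$ & Path-length up to time $T$\\
\hline
\end{tabular}
\end{table}

\section{Problem Statement}\label{sec:problem}

\subsection{Setting}

We use the model of \cite{wzs}. Each agent $n\in\cN=\{1,\dots,N\}$ holds a memory $\bX_{n,t}$ in a domain $\cX$. Recalling the pair that agent $m$ observes at time $t$ from a memory $\bX$ costs $f_{m,t}(\bX)$. Agent $n$ weighs this cost by $w_{n,m}\ge0$, where $\sum_m w_{n,m}=1$, and we write $\cW_n=\{m:w_{n,m}>0\}$.

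The gradient $\bG^n_{m,t}=\nabla f_{m,t}(\bX_{n,t})$ reaches agent $n$ at time $t+\tau_{n,m}$. In \cite{wzs}, the delay $\tau_{n,m}$ is twice the depth of $m$ in the routing tree of $n$. Here it may be any nonnegative integer. Set $\bG^n_{m,t}=\mathbf 0$ for $t\le0$, and define the \emph{fresh} and \emph{received} gradients
\begin{align}
\bF_{n,t}&=\sum_{m\in\cW_n}w_{n,m}\bG^n_{m,t},\\
\bR_{n,t}&=\sum_{m\in\cW_n}w_{n,m}\bG^n_{m,t-\tau_{n,m}}.
\end{align}
From any $\bX_{n,1}\in\cX$, and with any learning rate $\eta_n>0$, DDAM-TOGD iterates
\begin{equation}\label{eq:update}
\bX_{n,t+1}=\Pi_{\cX}\left[\bX_{n,t}-\eta_n\bR_{n,t}\right],
\end{equation}
where $\Pi_{\cX}$ is the Euclidean projection onto $\cX$.

\subsection{Problem Definition}

Given arbitrary comparators $\bU_{n,t}\in\cX$, the regret of agent $n$ at time $t$ is
\begin{equation}
r_{n,t}=\sum_{m\in\cW_n}w_{n,m}\big(f_{m,t}(\bX_{n,t})-f_{m,t}(\bU_{n,t})\big).
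\end{equation}
The \emph{dynamic regret} of the agent is $\DReg_n(T)=\sum_{t=1}^T r_{n,t}$, and that of the network is $\DReg(T)=\sum_{n\in\cN}\DReg_n(T)$. Taking each agent's best fixed memory as its comparator gives the \emph{static regret}.

\subsection{Technical Assumptions}

The assumptions are those of \cite{wzs}, except that $\cX$ need not contain the origin.

\begin{assumption}\label{as:convex}
The set $\cX$ is a nonempty closed convex subset of a Euclidean space, and every $f_{m,t}$ is convex on $\cX$.
\end{assumption}

\begin{assumption}\label{as:diam}
Any two points of $\cX$ are within distance $B$, where $0<B<\infty$.
\end{assumption}

\begin{assumption}\label{as:grad}
There are constants $0<G_m<\infty$ such that $\|\nabla f_{m,t}(\bX)\|\le G_m$ for all $m$, $t$, and $\bX\in\cX$.
\end{assumption}

\begin{definition}
The path-length of the comparators of agent $n$ is $\PL_n^T=\sum_{t=2}^T\|\bU_{n,t}-\bU_{n,t-1}\|$.
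\end{definition}

We will use the standard fact \cite[Proposition~2.11]{orabona} that, for every point $\mathbf Z$,
\begin{equation}\label{eq:proj}
\|\Pi_{\cX}[\mathbf Z]-\mathbf Y\|\le\|\mathbf Z-\mathbf Y\|\quad\text{for all }\mathbf Y\in\cX.
\end{equation}

\section{Conventional Analyses}\label{sec:conventional}

This section serves only for comparison. Nothing in it is used in our proofs.

\subsection{Drift Decomposition}

The proof in \cite{wzs} shifts each gradient to its arrival time and runs the protocol past the horizon. This produces an undelayed regret, an iterate drift, a comparator drift, and a tail. The first is bounded by Zinkevich's argument. For each drift, a difference across a delay window is unrolled and the occurrences of each increment are counted. For the iterate drift, this leads to a sum over time and over pairs of agents, with a separate start-up phase.\footnote{The start-up phase needs a small correction. The right-hand side of \cite[Lemma~3]{wzs} is negative for $t=1$ and $m=n\in\cW_n$ as soon as some delay is positive. Each summand should be replaced by its positive part.}

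\subsection{Reduction to Movement Costs}\label{sec:movement}

The shortest alternative that we can assemble from the literature adapts the reduction of \cite{qiu} to weighted gradients from several sources. In the present notation, it reads
\begin{align}
\DReg_n(T)\le{}&\sum_{t=1}^T\langle\bR_{n,t},\bX_{n,t}-\bU_{n,t}\rangle+D_n\PL_n^T\notag\\
&+D_n\sum_{t=2}^T\|\bX_{n,t}-\bX_{n,t-1}\|+D_nB,\label{eq:reduction}
\end{align}
with $D_n$ as in \eqref{eq:D} below. This route needs two separate summation arguments. One proves \eqref{eq:reduction}, and the other proves the undelayed dynamic regret bound that controls its first sum. The movement and boundary terms must then be estimated.

The proof in Sec.~\ref{sec:proof} rests on the same elementary facts, but it has only the steps of the undelayed argument: a single-step inequality, a change of comparator, and a telescoping sum. No counterpart of \eqref{eq:reduction} is needed.

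\section{Regret Guarantees for DDAM-TOGD}\label{sec:results}

\subsection{The Original Bound}

With extrema taken over $m\in\cW_n$, let $K_n=\max_m w_{n,m}G_m$, $\tau_{n,\max}=\max_m\tau_{n,m}$, and $\Delta\tau_n=\tau_{n,\max}-\min_m\tau_{n,m}$. Let also $\tau_{n,\mathrm{sum}}=\sum_{m\in\cW_n}\tau_{n,m}$. The result to be proved is the following, in which the comparators are continued in any way after time $T$.

\begin{theorem}[{\cite[Theorem~3]{wzs}}]\label{thm:original}
If Assumptions~\ref{as:convex}--\ref{as:grad} hold, then DDAM-TOGD guarantees
\begin{align}
\DReg(T)\le\sum_{n\in\cN}\bigg(&Q_n\eta_n(T+\Delta\tau_n)+J_n\eta_n+\frac{7B^2}{4\eta_n}\notag\\
&+\Big(\frac{B}{\eta_n}+H_n\Big)\PL_n^{T+\tau_{n,\max}}+C_n\bigg),\label{eq:original}
\end{align}
where
\begin{align*}
Q_n&=\frac{K_n}{2}\sum_{m\in\cW_n}G_m+|\cW_n|K_n^2\tau_{n,\mathrm{sum}},\\
J_n&=|\cW_n|^2K_n^2\tau_{n,\max}^2,\\
H_n&=K_n\tau_{n,\mathrm{sum}},\qquad C_n=K_n\Delta\tau_n|\cW_n|B.
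\end{align*}
\end{theorem}

\subsection{A Sharper Bound}

Our argument leads to the constants
\begin{align}
\bar G_n&=\sum_{m\in\cW_n}w_{n,m}G_m,\\
D_n&=\sum_{m\in\cW_n}w_{n,m}G_m\tau_{n,m},\label{eq:D}\\
\bar Q_n&=\tfrac12\bar G_n^2+\bar G_nD_n.
\end{align}

\begin{theorem}\label{thm:sharp}
If Assumptions~\ref{as:convex}--\ref{as:grad} hold, then, for every agent $n$,
\begin{align}
\DReg_n(T)\le{}&\bar Q_n\eta_nT+\frac{D_n^2\eta_n}{2}+\frac{B^2}{2\eta_n}\notag\\
&+\Big(\frac{B}{\eta_n}+D_n\Big)\PL_n^T.\label{eq:sharp}
\end{align}
\end{theorem}

Sec.~\ref{sec:proof} proves Theorem~\ref{thm:sharp} and checks that it implies Theorem~\ref{thm:original} term by term. The tuned bounds in \cite[Corollary~2]{wzs} are special cases of \eqref{eq:original}, so they follow as well. Substituting the learning rate below into \eqref{eq:sharp} gives their counterpart.

\begin{corollary}
Let $\bar\tau_n=D_n/\bar G_n$ be the weighted average delay of agent $n$, and let $A_n=\bar G_n\sqrt{(1+2\bar\tau_n)T+\bar\tau_n^2}$. With $\eta_n=B/A_n$,
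\begin{equation}
\DReg(T)\le\sum_{n\in\cN}\Big(BA_n+(A_n+D_n)\PL_n^T\Big).
\end{equation}
In particular, the static regret is at most $B\sum_{n\in\cN}A_n$.
\end{corollary}

The constants $\bar Q_n$ and $Q_n$ coincide when the weights and the gradient bounds are uniform on $\cW_n$, but they can otherwise be far apart. Suppose that all $G_m=1$, and that agent $n$ keeps weight $1/2$ for itself and divides the rest evenly among $k$ peers at delay $\tau$. Then $\bar Q_n=(1+\tau)/2$, whereas $Q_n=(k+1)(1+k\tau)/4$. Since $D_n$ increases with each delay, the shortest-path trees used in \cite{wzs} also minimize the new bound.

\section{Theoretical Analysis}\label{sec:proof}

Throughout this section, we fix an agent and drop the index $n$.

\subsection{The Potential}

The \emph{pending} gradient at the start of time step $t$ is
\begin{equation}
\bP_t=\sum_{m\in\cW}w_m\sum_{s=t-\tau_m}^{t-1}\bG_{m,s}.
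\end{equation}
It contains at most $\tau_m$ gradients from agent $m$. During step $t$, it gains $\bF_t$ and loses $\bR_t$. Hence
\begin{equation}\label{eq:pending}
\bP_1=\mathbf 0,\qquad\|\bP_t\|\le D,\qquad\bP_{t+1}+\bR_t=\bP_t+\bF_t.
\end{equation}
Define the potential
\begin{equation}\label{eq:potential}
\Phi_t(\bU)=\frac{\|\bX_t-\bU\|^2}{2\eta}-\langle\bP_t,\bX_t-\bU\rangle.
\end{equation}
Although the update uses the received gradient, the potential responds to the fresh one.

\begin{lemma}\label{lem:step}
For every $t\ge1$ and $\bU\in\cX$,
\begin{equation}
\langle\bF_t,\bX_t-\bU\rangle\le\Phi_t(\bU)-\Phi_{t+1}(\bU)+\eta\bar Q.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $\|\bR_t\|\le\bar G$. Applying \eqref{eq:proj} to the update \eqref{eq:update}, with $\mathbf Y=\bU$ and with $\mathbf Y=\bX_t$, gives
\begin{align*}
\|\bX_{t+1}-\bU\|&\le\|\bX_t-\bU-\eta\bR_t\|,\\
\|\bX_{t+1}-\bX_t\|&\le\eta\bar G.
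\end{align*}
Therefore
\begin{align*}
&\Phi_{t+1}(\bU)\\
&\overset{\text{(a)}}{\le}\frac{\|\bX_t-\bU-\eta\bR_t\|^2}{2\eta}-\langle\bP_{t+1},\bX_t-\bU\rangle+\eta\bar GD\\
&\overset{\text{(b)}}{\le}\frac{\|\bX_t-\bU\|^2}{2\eta}-\langle\bP_{t+1}+\bR_t,\bX_t-\bU\rangle+\eta\bar Q\\
&\overset{\text{(c)}}{=}\Phi_t(\bU)-\langle\bF_t,\bX_t-\bU\rangle+\eta\bar Q.
\end{align*}
Step (a) uses the two projection bounds, the second in the form $|\langle\bP_{t+1},\bX_{t+1}-\bX_t\rangle|\le\eta\bar GD$. Step (b) expands the square and uses $\|\bR_t\|\le\bar G$. Step (c) is the last identity in \eqref{eq:pending}.
\end{IEEEproof}

\subsection{Summing over Time}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
On the convex set $\cX$, the gradient $\nabla\Phi_t(\bU)=(\bU-\bX_t)/\eta+\bP_t$ has norm at most $L=B/\eta+D$, so $\Phi_t$ is $L$-Lipschitz there. Convexity of the costs gives $r_t\le\langle\bF_t,\bX_t-\bU_t\rangle$. Setting $\bU_0=\bU_1$, we obtain from Lemma~\ref{lem:step}
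\begin{align*}
r_t&\le\Phi_t(\bU_t)-\Phi_{t+1}(\bU_t)+\eta\bar Q\\
&\le\Phi_t(\bU_{t-1})-\Phi_{t+1}(\bU_t)+\eta\bar Q+L\|\bU_t-\bU_{t-1}\|.
\end{align*}
The sum over $t=1,\dots,T$ telescopes:
\begin{equation*}
\sum_{t=1}^Tr_t\le\Phi_1(\bU_1)-\Phi_{T+1}(\bU_T)+\eta\bar QT+L\,\PL^T.
\end{equation*}
Since $\bP_1=\mathbf 0$, we have $\Phi_1(\bU_1)\le B^2/(2\eta)$. Completing the square shows that, for all $t$ and $\bU$,
\begin{equation*}
\Phi_t(\bU)=\frac{\|\bX_t-\eta\bP_t-\bU\|^2}{2\eta}-\frac{\eta\|\bP_t\|^2}{2}\ge-\frac{\eta D^2}{2}.
\end{equation*}
These two estimates give \eqref{eq:sharp}.
\end{IEEEproof}

\subsection{Recovering the Original Constants}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:original}]
Since $w_mG_m\le K$,
\begin{equation*}
\bar G\le|\cW|K,\qquad D\le K\tau_{\mathrm{sum}}\le|\cW|K\tau_{\max},
\end{equation*}
and Jensen's inequality gives
\begin{equation*}
\bar G^2\le\sum_{m\in\cW}w_mG_m^2\le K\sum_{m\in\cW}G_m.
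\end{equation*}
Thus $\bar Q\le Q$, $D^2\le J$, and $D\le H$. Also $\Delta\tau\ge0$, $C\ge0$, and $\PL^T\le\PL^{T+\tau_{\max}}$. Each term of \eqref{eq:sharp} is therefore at most the corresponding term of \eqref{eq:original}. Summing over the agents finishes the proof.
\end{IEEEproof}

\section{A Matching Example}\label{sec:example}

The following scalar instance shows how little the proof loses in the static case. It is not needed for the theorems.

\begin{proposition}\label{prop:example}
Fix any weights, delays, and gradient bounds. Let $\cX=[0,B]$, $f_{m,t}(x)=G_mx$, $\bX_{n,1}=B$, $\bU_{n,t}=0$, and $\eta_n=B/(\bar G_nT)$. Then the two sides of \eqref{eq:sharp} differ by at most $3BD_n\tau_{n,\max}/(2T)$.
\end{proposition}

\begin{IEEEproof}
The computation is given in the Appendix.
\end{IEEEproof}

In this instance, the terms $B^2/(2\eta_n)$, $\bar G_n^2\eta_nT/2$, and $\bar G_nD_n\eta_nT$ equal $B\bar G_nT/2$, $B\bar G_n/2$, and $BD_n$, respectively, while the gap tends to zero as $T\to\infty$. Hence, in a bound that holds for all learning rates and horizons, none of these three terms can be multiplied by a constant below one with the rest of the bound unchanged. We make no such claim for the coefficient of the path-length.

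\section{Conclusion}\label{sec:conclusion}

This paper gave a short proof of the dynamic regret bound for DDAM-TOGD. Once the pending gradient is included in the potential, the argument for OGD without delays carries over step by step, and it yields a bound that is never larger than the original one. The proof uses the network only through \eqref{eq:pending} and the bound on the received gradient. This makes it a natural starting point for the time-varying connectivity left open in \cite{wzs}.

\appendix[Proof of Proposition~\ref{prop:example}]

Drop the index $n$. All quantities are scalars, with $\bF_t=\bar G$ and $0\le\bR_t\le\bar G$. Since $B=\eta\bar GT$, the projection is inactive during the first $T$ updates. By \eqref{eq:pending}, $\sum_{s=1}^{t-1}\bR_s=(t-1)\bar G-\bP_t$, so
\begin{equation*}
\bX_t=\eta\bar G(T-t+1)+\eta\bP_t,\qquad1\le t\le T.
\end{equation*}
Moreover, $\bP_t\ge0$ for all $t$, and $\bP_t=D$ for $t>\tau_{\max}$. The regret therefore satisfies
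\begin{align*}
\bar G\sum_{t=1}^T\bX_t&\ge\frac{\eta\bar G^2T(T+1)}{2}+\eta\bar GD(T-\tau_{\max})\\
&=\frac{B^2}{2\eta}+\eta\bar QT-\eta\bar GD\tau_{\max}.
\end{align*}
Since $\PL^T=0$ and $D\le\bar G\tau_{\max}$, the gap in \eqref{eq:sharp} is at most
\begin{equation*}
\eta\bar GD\tau_{\max}+\frac{\eta D^2}{2}\le\frac32\eta\bar GD\tau_{\max}=\frac{3BD\tau_{\max}}{2T}.
\end{equation*}

\end{document}
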